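# ON THE NUMBER OF QUERIES NEEDED TO SOLVE A SYSTEM OF TWO PARETO QUASI-OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of two Pareto quasi-optimization problems with Lipschitz data, under cone convexity assumptions, on cubes of fixed dimensions $n,m$ with $d=n+m\ge3$. A query reveals one of the two problems at one state. We determine, up to constant factors, all pairs of query budgets that suffice to find an $\epsilon$-solution, with or without randomization. Either both budgets are at least of order $\epsilon^{-(d-1)}$, or one problem is one-dimensional, its budget is at least of order $\log(1/\epsilon)$, and the other budget is at least of order $\epsilon^{-d}$. If the $n$-dimensional objective is only diagonally convex and is accessed through its values, its budget is multiplied by $\epsilon^{-n}$. We also determine the componentwise query complexity of Lipschitz Brouwer problems in each fixed dimension $d\ge3$.

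**Key Words.** *Pareto quasi-optimization problems, diagonally C-convex mappings, query complexity, randomized lower bounds, Brouwer fixed points.*

## 1 Introduction

In what follows, $D=[0,1]^n$, $K=[0,1]^m$ and $d=n+m$, with $n,m\ge1$. Coordinate spaces carry the maximum norm, and a point $z=(x,y)\in D\times K$ is called a state. For $i=1,2$, let $C_i$ be a closed convex pointed cone in a normed space $Y_i$, and fix a unit vector $u_i\in C_i$. We write $a\succeq_C b$ for $a-b\in C$. The data are constraint mappings $S:D\times K\to2^D$, $T:D\times K\to2^K$ and objectives $F_1:K\times K\times D\to Y_1$, $F_2:K\times D\times D\to Y_2$. We consider the approximate form of the system in [3, Section 4.1].

**System of two Pareto quasi-optimization problems**

Find an *$\epsilon$-solution*, that is, a state $z=(x,y)$ such that

$$\operatorname{dist}(x,S(z))\le\epsilon,\qquad \operatorname{dist}(y,T(z))\le\epsilon,$$
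$$\text{no } v\in T(z)\text{ satisfies } F_1(y,y,x)\succeq_{C_1}F_1(y,v,x)+\epsilon u_1,$$
$$\text{no } t\in S(z)\text{ satisfies } F_2(y,x,x)\succeq_{C_2}F_2(y,x,t)+\epsilon u_2.$$

In the mixed problem of [3], the second optimality condition does not involve the unknown $y$. With constant constraints and a single value of the scenario parameter, one can therefore find $x$ first and $y$ afterwards, and each problem costs only what its own dimension requires. We ask how much of this separation survives in the coupled system, and what it costs to replace convexity by the diagonal convexity allowed in [3].

Let $q_i$ be the number of states at which the $i$-th problem is inspected. For $d\ge3$ and the Lipschitz, generalized convex data of Theorem 4.1, we prove that the minimal pairs $(q_1,q_2)$ are, up to constant factors,

$$\big(\epsilon^{-(d-1)},\epsilon^{-(d-1)}\big);\qquad \big(\epsilon^{-d},\log\tfrac1\epsilon\big)\ \text{ if } n=1;\qquad \big(\log\tfrac1\epsilon,\epsilon^{-d}\big)\ \text{ if } m=1. \tag{1.1}$$

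Thus for $n\ge2$, even complete knowledge of the first problem saves at most a constant factor on the second. For $n=1$ the saving can be exponential, but any saving beyond a constant factor requires as many queries to the first problem as an exhaustive search, up to a constant. We do not settle the case $n=m=1$.

The closest earlier results concern Brouwer fixed points. Following Hirsch, Papadimitriou and Vavasis [8], Chen and Deng [5] showed that the deterministic query complexity has order $\epsilon^{-(d-1)}$, and Chen and Teng [6] extended the lower bound to randomized algorithms. There a query returns all components together. For our system, these results bound $q_1+q_2$ from below by order $\epsilon^{-(d-1)}$, but $q_2$ only by order $\epsilon^{-(n-1)}$. For $n=2$, for example, (1.1) raises the latter bound from $\epsilon^{-1}$ to $\epsilon^{-(m+1)}$.

Ganor, Karthik C. S. and Pálvölgyi [7] divide the components between two parties and prove communication lower bounds exponential in the dimension, at constant accuracy. They also give a fast protocol for a low-dimensional Sperner problem. Separate budgets have been studied for convex-concave saddle point problems; see [10]. We know of no earlier determination of separate budgets for general fixed point problems.

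Our construction uses the idea of hiding a path in a vector field [8], routing through random intermediate points [11], and a coupling in the spirit of the relational adversary method [1]. Its main feature is that $d-2$ components of the field are fixed in advance, while one further component shows the hidden paths only at their corners.

## 2 Preliminaries

We recall the single-valued forms of the notions used in [3].

**Definition 2.1** Let $E$ be a convex set and $C$ a convex cone in $Y$.

1) $F:E\to Y$ is *$C$-convex* if $\lambda F(a)+(1-\lambda)F(b)\succeq_C F(x)$ whenever $x=\lambda a+(1-\lambda)b$, $\lambda\in[0,1]$. It is *$C$-quasi-convex-like* if, in the same situation, $F(a)\succeq_C F(x)$ or $F(b)\succeq_C F(x)$.

2) $F:E\times E\to Y$ is *diagonally $C$-convex* if $\sum\lambda_jF(x,t_j)\succeq_C F(x,x)$ for every convex combination $x=\sum\lambda_jt_j$. It is *diagonally $C$-quasi-convex-like* if, in the same situation, $F(x,t_j)\succeq_C F(x,x)$ for some $j$.

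**Definition 2.2** A *query* at $z=(x,y)$ to the first problem returns $T(z)$ and the mapping $F_1(y,\cdot,x)$. A query to the second returns $S(z)$ and $F_2(y,x,\cdot)$.

A deterministic algorithm is any rule that selects the next query, or the output, from the previous answers. It has *budget* $(q_1,q_2)$ if it makes at most $q_i$ queries to the $i$-th problem, whatever the answers are. A randomized algorithm is a distribution over such rules. Unless stated otherwise, it must succeed with probability at least $2/3$ on every instance. The same conventions apply to the other kinds of queries introduced below.

We use two published results.

**Lemma 2.3** ([4]) *Let $E$ be a cube and $\varphi:[0,1]\times E\to E$ be continuous. Then $\{(\tau,y):\varphi(\tau,y)=y\}$ has a connected subset meeting both $\{0\}\times E$ and $\{1\}\times E$.*

**Lemma 2.4** ([2]) *Place a token at each vertex of the grid $\{1,\dots,N\}^r$. Every permutation of the tokens can be carried out in at most $(2r-1)N$ steps, each of which exchanges tokens along pairwise disjoint edges.*

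This is the combination of the bounds $rt(P_N)\le N$ and $rt(G\times G')\le2rt(G)+rt(G')$ on routing numbers in [2].

The next lemma supplies the upper bounds. Both algorithms use known ideas; compare [5] for the first and [7] for the second.

**Lemma 2.5** *Let $d\ge2$, let $N\ge2$ be a power of two, and let $b:[0,1]^d\to[0,1]^d$ be affine on each simplex of the standard triangulation of the grid of mesh $1/N$. A fixed point of $b$ can be found from*

*(i) $O(N^{d-1})$ vertex values of each component; or*

*(ii) $O(\log N)$ vertex values of any prescribed component $b_j$ and all vertex values of the others.*

**Proof.** (i) Read $b$ on the boundary of the cube. If there is no fixed point there, $\mathrm{id}-b$ has degree one. Divide the cube into $2^d$ equal cubes and read $b$ on their boundaries. Either a fixed point appears or one of these cubes has nonzero degree, and we continue in it. The process ends at the latest in a grid cube, where $b$ is completely known. The cost is $\sum_iO((N/2^i)^{d-1})=O(N^{d-1})$.

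(ii) The set $Z=\{z:b_l(z)=z_l\text{ for }l\ne j\}$ is known, and it meets each simplex in a compact convex set. By Lemma 2.3, a chain of distinct such sets joins the faces $z_j=0$ and $z_j=1$. So $Z$ contains a polygonal path between these faces with at most $d!N^d$ segments, each lying in a simplex. The function $z_j-b_j(z)$ is nonpositive at the first vertex of the path and nonnegative at the last. Binary search finds a segment on which it has a zero, at a cost of $d+1$ vertex values per step. □

We now prepare the pieces of the hard instances. Let $r\ge2$. The *cell* $p\in\mathbb Z^r$ is the cube $p+[-\frac12,\frac12]^r$. A *colouring* $\kappa$ gives each cell the value $-1$ (blue) or $+1$ (red). For $\eta$ in the cell $p$, put

$$s(\eta)=(\sin\pi\eta_1,\dots,\sin\pi\eta_r),\qquad w_\kappa(\eta)=\kappa(p)\prod_{l=1}^r\cos\pi(\eta_l-p_l).$$

The mapping $(w_\kappa,s)$ is Lipschitz and has no zero. On cell boundaries, $w_\kappa=0$ and $\|s\|=1$.

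A *bar* with axis $j$ is a union of consecutive cells in the direction of the basis vector $e_j$. A *tile* from $\kappa$ to $\kappa'$ on a bar $B$ is a Lipschitz mapping $(w,\sigma):[0,1]\times B\to\mathbb R\times\mathbb R^r$ that equals $(w_\kappa,s)$ at time $0$, $(w_{\kappa'},s)$ at time $1$, and $(0,s)$ on $[0,1]\times\partial B$.

**Lemma 2.6** *There are tiles of the following kinds.*

*(i) Defect: a single cell changes colour, and $\sigma=s$.*

*(ii) Gate with axis $j$: either two adjacent cells of equal colour both change colour, or the end cells of a three-cell bar exchange colours. The tile has no zero, and $\sigma_l=s_l$ for $l\ne j$.*

*(iii) Crossing: the end cells of a three-cell bar exchange colours. The tile has no zero, and $\sigma$ does not depend on the colours.*

*Their norms and Lipschitz constants are bounded above, and gates and crossings are bounded away from zero, by constants depending only on $r$.*

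**Proof.** For (i), interpolate $w$ linearly in time. For (ii) and (iii) we first construct continuous mappings.

(ii) The components $s_l$, $l\ne j$, vanish simultaneously only on the rectangle formed by the time interval and the central axis of $B$. On the boundary of this rectangle, the prescribed pair $(w,s_j)$ takes values in the unit circle. It passes through $(1,0)$ exactly at the centres $p$ of red cells, in the direction $(-1)^{p_j}$ as $\eta_j$ increases. Both permitted changes preserve $\sum_{p\text{ red}}(-1)^{p_j}$, so the winding number is zero. Hence the pair extends over the rectangle without zeros. Extend it to $[0,1]\times B$, with the prescribed boundary values, by Tietze's theorem.

(iii) Let $j$ be the axis and $p$ the middle cell, and choose $l\ne j$. We change only the components $j,l$ of $s$. The others vanish simultaneously only on $[0,1]\times R$, where $R$ is the rectangle

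$$\zeta=a+ib,\qquad a=\eta_j-p_j\in[-\tfrac32,\tfrac32],\quad b=\eta_l-p_l\in[-\tfrac12,\tfrac12],$$

and the remaining coordinates are those of $p$. Up to the signs of its two components, $(s_j,s_l)$ is $s^0(\zeta)=-\sin\pi a+i\sin\pi b$. Its zeros are $0$ and $\pm1$, with linear parts $-\pi\bar\zeta$ and $\pi(\zeta\mp1)$.

Put $\mu(\tau)=\cos\pi\tau+\frac i4\sin\pi\tau$. On the boundary of $[0,1]\times R$, the quotient

$$\rho=\frac{s^0(\zeta)}{\bar\zeta\,(\zeta^2-\mu(\tau)^2)}$$

extends to a continuous function without zeros. This boundary is a two-sphere, so $\rho$ has a continuous logarithm. Therefore $\rho$ extends without zeros to $[0,1]\times R$. Replace $s^0$ there by $\rho\,\bar\zeta(\zeta^2-\mu^2)$, and extend to the whole tile with the prescribed boundary values.

The resulting $\sigma$ vanishes exactly on the three disjoint arcs $\zeta=0$ and $\zeta=\pm\mu(\tau)$. Each arc meets the boundary of the tile only at its endpoints, where the prescribed values of $w$ are equal and nonzero. Give $w$ this value along the arc and apply Tietze's theorem again.

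Finally, a continuous function on a box with Lipschitz boundary values is a uniform limit of Lipschitz functions with the same boundary values. Approximate the constructed components closely enough that no zero appears, using in (iii) the same approximation of $\sigma$ for all eight colourings. Up to translations by $2\mathbb Z^r$ only finitely many tiles are needed, which gives the uniform bounds. □

## 3 Lower bounds

Call $g:[0,1]^d\to\mathbb R^d$ an *$N$-field* if it is $1$-Lipschitz, $\|g\|\le1/N$, and for every $l$

$$g_l(z)\le0\ \text{ when } z_l\le\tfrac14,\qquad g_l(z)\ge0\ \text{ when } z_l\ge\tfrac34. \tag{3.1}$$

A *local query* to $g_l$ returns its restriction to a chosen ball of radius $2/N$.

**Theorem 3.1** *Let $d\ge3$. There is $c\in(0,1)$ such that, for all large $N$ and any distinct indices $i_0,j_0$, some finite family of $N$-fields has the following properties:*

*(i) the components other than $g_{i_0}$ and $g_{j_0}$ are the same for all members;*

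*(ii) every randomized algorithm making at most $cN^d$ local queries to $g_{i_0}$ and at most $cN^{d-1}$ to $g_{j_0}$ has, on some member, probability less than $3/5$ of finding $z$ with $\|g(z)\|\le c/N$.*

**Proof.** Put $r=d-1$. After permuting coordinates and components, we may take $j_0=1$ and $i_0=2$. All constants depend only on $d$.

*Step 1. Random routes.* We use the cells $\{0,\dots,2N\}^r$, whose union we denote by $E$. For $a\in V=\{1,\dots,N\}^r$, call the cell $2a$ the *site* $a$, and the cell $2a-e_1$ its *partner*. A triple $(a,b,\gamma)\in V^3$ defines a *route* $p^0=a,p^1,\dots,p^{2r}=b$ by

$$p^{2j-1}=(b_1,\dots,b_{j-1},\gamma_j,a_{j+1},\dots,a_r),\qquad p^{2j}=(b_1,\dots,b_j,a_{j+1},\dots,a_r).$$

The points with even index do not depend on $\gamma$.

Let $k=\lfloor N^r/(50(2r+1)^2)\rfloor$. The random datum $\omega$ consists of a point $a^0$ and triples $(a^i,b^i,\gamma^i)$, $1\le i\le k$, all these points being independent and uniform in $V$. Denote the $i$-th route by $(p_i^\ell)_\ell$. It is *kept* if it avoids $a^0$ and has no point in common with any other route. Every $p_i^\ell$ is uniform in $V$, so

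$$\Pr(\text{route } i\text{ is not kept})\le k(2r+1)^2N^{-r}\le\tfrac1{50}. \tag{3.2}$$

Put $U=\{a^0\}\cup\{a^i:i\text{ kept}\}$ and $W=\{b^i:i\text{ kept}\}$. Then $|U|=|W|+1$.

*Step 2. A mapping with one defect.* We define $H_\omega=(w,\sigma)$ on $[0,\Theta]\times E$ in *rounds* of unit duration. In each round, tiles are placed on bars with disjoint interiors. Elsewhere $H_\omega=(w_\kappa,s)$, where $\kappa$ is the current colouring. Each round described below is followed by a round without tiles. Initially all cells are blue.

Stage 1 uses only gates.

- For $j=1,\dots,r$, turn red the cells whose first nonzero coordinate is the $j$-th, in pairs with $p_j\in\{2i-1,2i\}$. Only the origin remains blue.
- Turn blue the sites in $W$ together with their partners.
- Apply Lemma 2.4 to the cells with all coordinates even, so that the blue ones among them become the sites in $U$. Fix one such routing for each pair $(U,W)$, pad it to $(2r-1)(N+1)$ steps, and split each step into $r$ rounds according to the axis.

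Stage 2 consists of one defect, which turns the site $a^0$ red.

Stage 3 consists of phases $\ell=1,\dots,2r$, where phases $2j-1$ and $2j$ use the axis $j$. At the start of a phase, put a token named $p$ on each site $p$. By Lemma 2.4, a fixed sequence of at most $N$ rounds of crossings reverses the order of the tokens on every line of sites with axis $j$. Perform these rounds, and then perform them in reverse order, so that each token returns to its site. Colours travel with the tokens.

Before every round of crossings, insert a round in which gates may be placed. Two distinct tokens $p,p'$ on the same line are exchanged by some crossing, and we fix one such crossing. Its bar, taken during the preceding gate round, is the *meeting box* $B_\ell(p,p')$. Distinct meeting boxes have disjoint interiors, and a gate in $B_\ell(p,p')$ exchanges the colours of the two tokens.

For each kept route with $p_i^{\ell-1}\ne p_i^\ell$, place a gate in $B_\ell(p_i^{\ell-1},p_i^\ell)$. Since kept routes are disjoint, the blue sites after phase $\ell$ are exactly the points $p_i^\ell$ of the kept routes. After the last phase they form $W$.

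Stage 4 uses gates to turn red the sites in $W$ and their partners. Now all cells are red.

The duration $\Theta=O(N)$, the crossing rounds with their bars, and the axis of each gate round do not depend on $\omega$. By Lemma 2.6, $H_\omega$ is uniformly bounded and uniformly Lipschitz, and it is uniformly bounded away from zero outside the defect.

*Step 3. Fixing $d-2$ components.* The mapping $\sigma$ depends on $\omega$ only in gate rounds. In a gate round with axis $j$, only $\sigma_j$ depends on $\omega$. We now rotate this dependence into a single component.

Choose skew-symmetric matrices $A_j$ with $\exp(A_j)e_j=e_1$. Let $A(\tau)=A_j$ during gate rounds with axis $j$, interpolate linearly between gate rounds, and keep $A$ constant after the last one. Extend $H_\omega$ to

$$\Omega=[0,\Theta]\times[-\tfrac32,2N+\tfrac32]^r$$

by composing with the coordinatewise projection of $\eta$ onto $E$. Put

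$$G_\omega(\tau,\eta)=\Big(w,\ \exp\big((1-\operatorname{dist}(\eta,E))A(\tau)\big)\sigma\Big).$$

Outside $E$ we have $w=0$, and $\sigma$ is independent of $\omega$ and has norm one. Hence only the first two components of $G_\omega$ depend on $\omega$. The matrices are orthogonal and uniformly Lipschitz, so the bounds of Step 2 persist with other constants.

On the faces $\eta_l=-\frac32$ and $\eta_l=2N+\frac32$, the matrix is the identity and $\sigma_l$ equals $-1$ and $1$, respectively. Also $w\le0$ at time $0$ and $w\ge0$ at time $\Theta$.

Let $\Pi:[0,1]^d\to\Omega$ be the coordinatewise projection onto $[\frac14,\frac34]^d$, followed by the coordinatewise increasing affine bijection onto $\Omega$. Its Lipschitz constant is $O(N)$. For a small constant $c_0>0$, the mappings

$$g_\omega=c_0N^{-1}G_\omega\circ\Pi$$

are $N$-fields satisfying (i). If $c$ is small, then $\|g_\omega(z)\|\le c/N$ forces $\Pi(z)$ to lie in the defect, so that $z$ determines $a^0$.

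A *unit cube* is the product of a round and a cell. A *light probe* returns $\sigma$ on a unit cube, and a *full probe* returns $H_\omega$ on it. A local query to $g_{i_0}$ can be answered with $O(1)$ light probes, and one to $g_{j_0}$ with $O(1)$ full probes. We shall show that every deterministic algorithm making at most $q$ light and $q'$ full probes satisfies

$$\Pr(\text{the output is }a^0)\le\frac12+\frac2{50}+\frac{5^rq'}{k}+\frac{100q}{Nk}. \tag{3.3}$$

Since $k$ has order $N^{d-1}$, this gives (ii) for small $c$, by averaging over the random choices of the algorithm.

*Step 4. A coupling.* Choose $I\in\{1,\dots,k\}$ uniformly and independently of $\omega$. Let $\omega'$ be obtained from $\omega$ by exchanging $a^0$ and $a^I$. The map $(\omega,I)\mapsto(\omega',I)$ is a measure-preserving involution. Let $\mathcal E$ be the event that route $I$ is kept in both $\omega$ and $\omega'$. By (3.2), $\Pr(\mathcal E)\ge1-\frac2{50}$.

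On $\mathcal E$ we have $a^0\ne a^I$, and no other route meets either version of route $I$. In particular, no other route contains $a^0$ or $a^I$. So, in both $\omega$ and $\omega'$, a route $i\ne I$ is kept exactly when it avoids all routes with index outside $\{i,I\}$. The two data therefore have the same $U$ and $W$, and the same Stages 1 and 4.

On $\mathcal E$, define $H^*$ on each unit cube as follows. In Stages 1 and 4 it equals $H_\omega$. In Stage 2 it has defects at both $a^0$ and $a^I$. In Stage 3 it continues from the resulting colouring, using the gates of the kept routes other than $I$. The jump between Stages 3 and 4 is harmless, since $H^*$ serves only as a table of answers. This table is the same for $\omega$ and $\omega'$, and it does not depend on $\gamma^I$.

Let $\mathcal B$ be the event that $\mathcal E$ holds and the runs of the algorithm on $H_\omega$ and $H^*$ differ. The corresponding event for $\omega'$ has the same probability. If $\mathcal E$ holds and neither of these events occurs, the outputs for $\omega$ and $\omega'$ coincide, so one of them is wrong. Consequently,

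$$\Pr(\text{the output is }a^0)\le\tfrac12+\tfrac1{50}+\Pr(\mathcal B). \tag{3.4}$$

*Step 5. Estimate of $\Pr(\mathcal B)$.* At the start of each round of Stages 2 and 3, the blue colour belonging to a kept route occupies one cell, and different kept routes occupy different cells. The *trace* of the route consists, in each such round, of the unit cubes over the cells whose centres are within distance $2$ of the centre of that cell. Each unit cube belongs to at most $5^r$ traces.

On $\mathcal E$, the tables $H_\omega$ and $H^*$ agree outside the trace of route $I$. In crossings and defects, $\sigma$ does not depend on the colours. Hence the $\sigma$-parts of the two tables agree outside the meeting boxes that contain the gates of route $I$.

Let $\ell^*$ be the even number among $\ell-1,\ell$. *Charge* a light probe in $B_\ell(p,p')$ to the kept route $i$ if $p_i^{\ell^*}\in\{p,p'\}$. Each probe is charged to at most two routes, and a light probe in a gate of route $i$ is charged to $i$.

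On $\mathcal B$, consider the first probe that receives different answers in the two runs. The runs coincide until it is answered, so one of the following events occurs.

(a) The run on $H_\omega$ makes a full probe in the trace of route $I$.

(b) The run on $H_\omega$ charges more than $N/50$ probes to route $I$.

(c) One of the first $\lfloor N/50\rfloor$ probes charged to route $I$ in the run on $H^*$ lies in a meeting box containing a gate of that route in $H_\omega$.

Since $I$ is independent of $\omega$, the events (a) and (b) have probabilities at most $5^rq'/k$ and $100q/(Nk)$.

For (c), condition on $I$ and on all the points except $\gamma^I$. We may suppose that $\mathcal E$ holds for some value of $\gamma^I$. Then $H^*$ and the points $p_I^{2j}$ are fixed, and so is the list of probes in (c). A listed probe in phase $2j-1$ or $2j$ lies in a gate of route $I$ for at most one value of the coordinate $\gamma^I_j$. This coordinate is uniform among $N$ values, so (c) has probability at most $1/50$.

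Together with (3.4), these estimates give (3.3). □

**Corollary 3.2** *Let $d\ge3$, let $c$ be a sufficiently small constant, and let $N$ be large. Suppose that an algorithm makes at most $q_l$ local queries to $g_l$, $l=1,\dots,d$, and finds a point with $\|g(z)\|\le c/N$ with probability at least $3/5$ for every $N$-field. Then, for every $j$,*

*(i) $q_j\ge c\log N$;*

*(ii) if $q_j\le cN^{d-1}$, then $q_i>cN^d$ for all $i\ne j$.*

**Proof.** Part (ii) follows from Theorem 3.1. For (i), let $g_j(z)$ be $z_j-\theta$ truncated to $[-1/N,1/N]$, and let the other components vanish. Take $\theta$ uniform in a $3/N$-separated subset of $[\frac14,\frac34]$ with at least $N/6$ points. A correct output determines $\theta$, and each local query to $g_j$ has at most four possible answers. Hence $4^{q_j}\ge\frac35\cdot\frac N6$. □

**Remark 3.3** The assumption $d\ge3$ is needed for the crossing in Lemma 2.6, where disjoint arcs pass one another. Lemma 2.5 also holds for $d=2$, but we do not know whether intermediate budgets are possible in that case.

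## 4 Applications

### 4.1 Systems of two Pareto quasi-optimization problems

**Theorem 4.1** *Let $d=n+m\ge3$, and consider the systems satisfying the following conditions:*

*(i) $S,T$ have nonempty closed convex values and are $1$-Lipschitz in the Hausdorff metric;*

*(ii) $F_1,F_2$ are $1$-Lipschitz;*

*(iii) each $F_1(y,\cdot,x)$ is $C_1$-convex or $C_1$-quasi-convex-like, and each $F_2(y,\cdot,\cdot)$ is diagonally $C_2$-convex or diagonally $C_2$-quasi-convex-like.*

*There is a constant $M$ such that, for all small $\epsilon>0$:*

*(a) for each pair $(\beta_1,\beta_2)$ in (1.1), a deterministic algorithm with budget $(M\beta_1,M\beta_2)$ finds an $\epsilon$-solution;*

*(b) every randomized algorithm that finds an $\epsilon$-solution has $q_1\ge\beta_1/M$ and $q_2\ge\beta_2/M$ for some pair in (1.1);*

*(c) if $n\ge2$, there is a single first problem, depending on $\epsilon$, for which $q_2\ge\epsilon^{-(d-1)}/M$ is necessary even when that problem is known completely.*

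*Parts (b) and (c) already hold for $S\equiv D$, $T\equiv K$ and objectives affine in $v$ and $t$, respectively.*

Condition (iii) is hypothesis (v) of [3, Theorem 3.1]. It includes convexity of $F_2$ in its last variable, which is what the proof of [3, Theorem 4.1] uses. We do not impose joint convexity in $(x,t)$.

**Proof.** (a) Since $-u_i\notin C_i$, there is a continuous linear functional $\xi_i$, nonnegative on $C_i$, with $\langle\xi_i,u_i\rangle=1$. Put $L=\max_i\|\xi_i\|\ge1$ and

$$f_1(z,v)=\langle\xi_1,F_1(y,v,x)\rangle,\qquad f_2(z,t)=\langle\xi_2,F_2(y,x,t)\rangle.$$

Let $N$ be the least power of two for which $h=1/N$ satisfies $3Lh<\epsilon$. At each grid vertex $\nu$, choose by a fixed rule points $t_\nu\in S(\nu)$ and $v_\nu\in T(\nu)$ that minimize $f_2(\nu,\cdot)$ and $f_1(\nu,\cdot)$ on these sets to within $Lh$. Each choice needs one query to the corresponding problem. As in Kakutani's argument [9], interpolate $b(\nu)=(t_\nu,v_\nu)$ affinely on simplices. By Lemma 2.5, it suffices to show that a fixed point $z=(x,y)$ of $b$ is an $\epsilon$-solution.

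The point $x$ is a convex combination of points $t_\nu$ with $\|\nu-z\|\le h$. By (i), $\operatorname{dist}(x,S(z))\le h$. By (iii), one of these vertices satisfies $f_2(z,x)\le f_2(z,t_\nu)$. Given $t\in S(z)$, choose $t'\in S(\nu)$ with $\|t-t'\|\le h$. Then

$$f_2(z,x)\le f_2(\nu,t_\nu)+Lh\le f_2(\nu,t')+2Lh\le f_2(z,t)+3Lh<f_2(z,t)+\epsilon.$$

This excludes $F_2(y,x,x)\succeq_{C_2}F_2(y,x,t)+\epsilon u_2$. The first problem is treated in the same way.

(b) Take $c$ from Corollary 3.2, and put $\alpha=1/(5d)$ and $N=\lfloor c\alpha/(8\epsilon)\rfloor$. Split an $N$-field as $g=(g^x,g^y)\in\mathbb R^n\times\mathbb R^m$. Set $S\equiv D$, $T\equiv K$ and

$$F_1(y,v,x)=\alpha\langle g^y(z),v-y\rangle u_1,\qquad F_2(y,x,t)=\alpha\langle g^x(z),t-x\rangle u_2. \tag{4.1}$$

Conditions (i)–(iii) hold. By (3.1),

$$\max_{t\in D}\langle g^x(z),x-t\rangle=\sum_{l\le n}\big(g_l^+(z)x_l+g_l^-(z)(1-x_l)\big)\ge\tfrac14\|g^x(z)\|, \tag{4.2}$$

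and likewise for $g^y$. So every $\epsilon$-solution satisfies $\|g(z)\|<4\epsilon/\alpha\le c/N$.

An algorithm for the system thus gives an algorithm as in Corollary 3.2, with budget $q_2$ for each component of $g^x$ and $q_1$ for each component of $g^y$. Both budgets are at least $c\log N$. If both exceed $cN^{d-1}$, we obtain the first pair in (1.1). Suppose that $q_2\le cN^{d-1}$, and apply Corollary 3.2(ii) to one component of $g^x$. Every other component has budget greater than $cN^d$, which forces $n=1$ and $q_1>cN^d$. The case $q_1\le cN^{d-1}$ is symmetric.

(c) Use (4.1) and Theorem 3.1 with $i_0,j_0\le n$. Then $g^y$, and hence $F_1$, is the same throughout the family. □

**Remark 4.2** Suppose that $n,m\ge2$, the constraints are constant, and $F_2$ does not depend on $y$. Applying the proof of (a) first in $D$ and then in $K$ gives budgets of order $\epsilon^{-(m-1)}$ and $\epsilon^{-(n-1)}$. By Theorem 4.1, coupling raises both to $\epsilon^{-(n+m-1)}$.

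### 4.2 Diagonally convex objectives given by their values

A *value query* at $(z,t)$ returns $S(z)$ and the single vector $F_2(y,x,t)$. For an objective affine in $t$, a query in the sense of Definition 2.2 can be answered with $n+1$ value queries. Diagonal convexity is much more expensive.

**Theorem 4.3** *Under the assumptions of Theorem 4.1, let the second problem be accessible only through value queries. Then (a) and (b) hold with each pair $(\beta_1,\beta_2)$ of (1.1) replaced by $(\beta_1,\epsilon^{-n}\beta_2)$. In particular, the least possible value of $q_1+q_2$ has order*

$$\epsilon^{-(2n+m-1)}.$$

*The lower bounds already hold with constant constraints, $F_1$ affine in $v$, and $F_2$ diagonally $C_2$-convex.*

**Proof.** For the upper bounds, obtain $t_\nu$ by minimizing over an $h$-net of $S(\nu)$ with $O(h^{-n})$ points.

For the lower bounds, take $c,\alpha,N$ as in the proof of Theorem 4.1(b). Put

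$$h=1/N,\qquad \delta=c/(8n),\qquad \Xi=(4h\mathbb Z\cap[0,\delta])^n.$$

Then $|\Xi|\ge(\delta N/4)^n$. For each $\nu\in h\mathbb Z^d\cap[0,1]^d$, choose $\theta_\nu\in\Xi$ uniformly and independently. Let $\varphi(t)_l=\min(t_l,1-t_l)$, and define

$$\chi_\nu(z,t)=\min\Big\{1,\big(2-N\max\{\|z-\nu\|,\|\varphi(t)-\theta_\nu\|\}\big)^+\Big\},\qquad \chi=\max_\nu\chi_\nu .$$

Given an $N$-field $g$, keep $F_1$ from (4.1) and set $F_2(y,x,t)=\alpha f(z,t)u_2$, where

$$f(z,t)=\chi(z,t)\langle g^x(z),t-x\rangle+(1-\chi(z,t))\,nh\|t-x\|.$$

We have $f(z,t)\ge\langle g^x(z),t-x\rangle$ and $f(z,x)=0$, so $F_2$ is diagonally $C_2$-convex. The function $\chi$ is $N$-Lipschitz. The two functions it interpolates are $3d$-Lipschitz and bounded by $nh$. Hence $f$ is $5d$-Lipschitz and $F_2$ is $1$-Lipschitz.

For every $z$, each vertex of $D$ is within distance $\delta$ of a point $t$ with $\chi(z,t)=1$. By (4.2), an $\epsilon$-solution therefore satisfies

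$$\tfrac14\|g^x(z)\|<\epsilon/\alpha+nh\delta\le c/(4N).$$

The estimate for $g^y$ is unchanged, so $\|g(z)\|\le c/N$.

We simulate an algorithm with budget $(q_1,q_2)$, drawing the $\theta_\nu$ ourselves. Say that a value query *hits* $\nu$ if $\chi_\nu(z,t)>0$. A query that hits no $\nu$ can be answered without knowing $g$. At the first hit of $\nu$, we make one local query centred at $\nu$ to each component of $g^x$. This suffices to answer every query that hits $\nu$.

Let $X_\nu$ count the value queries with $\|z-\nu\|<2h$. Then $\sum_\nu X_\nu\le4^dq_2$, and each such query hits $\nu$ for at most one value of $\theta_\nu$. Fix $g$ and all random choices except $\theta_\nu$. Suppose that the run with $\chi_\nu$ omitted tests $\ell$ distinct values of $\theta_\nu$ in this way. The true run follows it until the first hit of $\nu$. Thus, conditionally,

$$\Pr(\nu\text{ is hit})=\frac{\ell}{|\Xi|},\qquad \mathbb EX_\nu\ge\sum_{i=0}^{\ell-1}\Big(1-\frac i{|\Xi|}\Big)\ge\frac\ell2 .$$

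So the expected number of points $\nu$ that are hit is at most $2\cdot4^dq_2/|\Xi|$. Stop the simulation if their number would exceed twenty times this bound. By Markov's inequality, the success probability is still at least $\frac23-\frac1{20}>\frac35$.

We have obtained an algorithm as in Corollary 3.2, with budget $q_1$ for the components of $g^y$ and $O(\epsilon^nq_2)$ for those of $g^x$. The argument of Theorem 4.1(b) now gives the lower bounds.

Finally, the first modified pair has sum of order $\epsilon^{-(d-1+n)}$. The second occurs only for $n=1$ and has a sum of the same order, and the third has a larger sum. □

### 4.3 Brouwer fixed points with a budget for each component

**Theorem 4.4** *Let $d\ge3$. Consider mappings $\Phi:[0,1]^d\to[0,1]^d$ for which $\Phi-\mathrm{id}$ is $1$-Lipschitz, and algorithms that find $z$ with $\|\Phi(z)-z\|\le\epsilon$ using at most $q_l$ evaluations of $\Phi_l$. For small $\epsilon$, and up to factors depending only on $d$, the minimal budgets are the following, with or without randomization:*

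*(i) $q_l=\epsilon^{-(d-1)}$ for all $l$;*

*(ii) $q_j=\log(1/\epsilon)$ for one arbitrary index $j$, and $q_l=\epsilon^{-d}$ for all $l\ne j$.*

**Proof.** The piecewise affine interpolant of $\Phi$ on a grid of mesh at most $\epsilon$ is within $\epsilon$ of $\Phi$. So Lemma 2.5 shows that these budgets suffice. Conversely, if $g$ is an $N$-field and $N\ge4$, then $\Phi=\mathrm{id}-g$ maps the cube into itself by (3.1). Apply Corollary 3.2 with $N=\lfloor c/\epsilon\rfloor$. □
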